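# LINEAR DELAY LINES FORGET SLOWEST: EXACT INFORMATION BOUNDS FOR NOISY RECURRENT STATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noise in a recurrent state erases history, and the multi-step forgetting theorem of Action-free Causal State Inference (ACSI) bounds the information left after $m$ contracting blocks by $\rho^{2m}D^2/(2\sigma^2)$. We replace this estimate by the exact worst case. For every distribution of starting states and words, a nonlinear recurrence of gain $\rho$ with Gaussian state noise retains no more mutual information than a linear delay line of the same gain. The gain may equal or exceed one, and the histories need not read the same words, so the result also bounds the redundancy of the state given the causal state. The comparison holds for every homogeneous submodular measure of information, including guessing and list-decoding probabilities, and this class cannot be enlarged. Earlier sharp comparisons treat two inputs or one noisy step, and we show that exact bounds on pairs of inputs do not imply ours. For bounded expanding recurrences, we construct an encoder that stays within one bit per dimension of the bound for exponentially many steps.

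## 1 INTRODUCTION

A recurrent encoder carries its past through one state vector, and noise in that vector limits how much of the past survives. An encoder may be designed to resist the noise by folding, saturating or decoding its state, so a guarantee of forgetting has to hold against all such designs.

The ACSI paper (Anonymous, 2027, Theorem 1) gives such a guarantee. Suppose that each block of $K$ updates contracts by a factor $\rho<1$, that the states have diameter $D$, and that the noise has variance $\sigma^2$. Then every variable $X$ determined before step $s$ satisfies

$$I(X;h_{s+mK}\mid w_{s+1:s+mK})\le \frac{\rho^{2m}D^2}{2\sigma^2}. \tag{1}$$

This bound uses only the last injection of noise, and it sees the starting states only through their diameter. It also requires strict contraction and conditions on all later words.

Sharper results are known in two special cases. For two inputs, shifted interpolation gives the exact testing curve after many steps (Bok et al., 2024). For one step, the entropic Kneser–Poulsen theorem gives the exact mutual information bound for any input distribution (Aishwarya & Li, 2024). A memory holds many histories for many steps, and neither result covers that case.

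We settle it by finding an order on statistical experiments that respects both the contraction of Gaussian means and adaptive composition.

- **The exact worst case.** Every noisy recurrence is dominated by explicit independent Gaussian observations of its inputs, and a linear delay line attains the bound (Theorem 1 and Proposition 3). This strengthens Equation (1) under a weaker hypothesis and bounds redundancy without conditioning on words (Corollaries 1 and 2).
- **The reach of the comparison.** Exact pairwise bounds can miss the mutual information by a factor of two, and the comparison holds precisely for the submodular measures (Propositions 1 and 2).
- **Memory under expansion.** We determine the long-run memory of high-dimensional bounded encoders of gain $\rho>1$ to within $\log(1+1/\rho)$ nats per dimension (Theorem 2).

## 2 Formulation and Theory of Worst-case Forgetting

The encoder reads words from a finite alphabet and updates a state in $\mathbb R^d$ by

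$$h_k=f(h_{k-1},w_k)+\varepsilon_k,\qquad \varepsilon_k\sim\mathcal N(0,\sigma^2I),\qquad \mu_k=h_k-\varepsilon_k .$$

Here $f$ is measurable, $\sigma>0$, and the noise terms are independent of each other and of the words. Information is in nats, and the letter $Z$ always denotes a standard Gaussian vector.

Let $t=s+mK$ with $m\ge1$, and cut $w_{s+1:t}$ into blocks $u_1,\dots,u_m$ of $K$ words, where $u_j$ ranges over a set $\mathcal U_j$. As in ACSI, $F_u^c$ is the composition of the maps $h\mapsto f(h,w_k)+c_k$ along a block $u$ with offsets $c$.

**Assumption 1 (Gain).** For each $j$ there are a number $\rho_j>0$ and a map $e_j$ from $\mathcal U_j$ to a Euclidean space such that, for all $h,h'$, all offsets $c$ and all $u,u'\in\mathcal U_j$,

$$\|F_u^c(h)-F_{u'}^c(h')\|^2\le\rho_j^2\|h-h'\|^2+\|e_j(u)-e_j(u')\|^2. \tag{2}$$

When the words are shared, each $\mathcal U_j$ is a singleton, and this is the hypothesis of Equation (1) without the requirement $\rho<1$. If the range of $f$ has diameter $D$, that same hypothesis gives Equation (2) for all pairs of blocks, with $e_j(u)$ equal to $D/\sqrt2$ times the indicator vector of $u$.

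We write the starting state as $h_s=\xi+\sigma_0Z_0$ with $\sigma_0\ge0$. The two cases of interest are $\xi=h_s$ with $\sigma_0=0$, and $\xi=\mu_s$ with $\sigma_0=\sigma$. The *input* is $\Theta=(\xi,u_1,\dots,u_m)$, and it is independent of *the noise*, meaning $Z_0$ and $\varepsilon_{s+1},\varepsilon_{s+2},\dots$.

**Measuring what is retained.** An *experiment* $P$ is a list of $N$ probability densities $p_1,\dots,p_N$, one for each candidate input. A *score* is a continuous function $\Psi:[0,\infty)^N\to\mathbb R$ that is homogeneous and submodular,

$$\Psi(ra)=r\Psi(a)\quad(r\ge0),\qquad \Psi(a\vee b)+\Psi(a\wedge b)\le\Psi(a)+\Psi(b),$$

with coordinatewise maximum and minimum. Put $\Psi[P]=\int\Psi(p_1,\dots,p_N)$, which is finite because $|\Psi(a)|\le C\sum_ia_i$. We write $P\preceq Q$ if $\Psi[P]\le\Psi[Q]$ for every score.

Every *rescaling* $a\mapsto\Psi(\pi_1a_1,\dots,\pi_Na_N)$ of a score, with $\pi_i\ge0$, is again a score. After rescaling by a prior, the following scores measure familiar quantities.

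| Score | What it measures |
|---|---|
| $\sum_ia_i\log(a_i/\sum_la_l)$ | minus the conditional entropy of the input |
| sum of the $L$ largest $a_i$ | the best success probability with $L$ guesses |
| $\operatorname{sign}(\alpha-1)(\sum_ia_i^\alpha)^{1/\alpha}$, $0<\alpha\ne1$ | Arimoto's information of order $\alpha$, up to an increasing function |

The first and third have nonpositive mixed derivatives. The second equals $\int_0^\infty\min(L,\#\{i:a_i>r\})\,dr$, and a concave function of cardinality is submodular.

**Forgetting through comparison.** Define variances backwards in time,

$$v_m=\sigma^2,\qquad v_j=\sigma^2+\frac{v_{j+1}}{\rho_{j+1}^2}\quad(1\le j<m),\qquad v_0=\sigma_0^2+\frac{v_1}{\rho_1^2}. \tag{3}$$

Let $Y$ observe each part of the input through its own independent Gaussian channel,

$$Y=\big(\xi+\sqrt{v_0}\,Z'_0,\ \ e_1(u_1)+\sqrt{v_1}\,Z'_1,\ \dots,\ e_m(u_m)+\sqrt{v_m}\,Z'_m\big). \tag{4}$$

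**Theorem 1 (Delay-line comparison).** *Let Assumption 1 hold.*

*(i) For every finite list of inputs, the experiment of observing $h_t$ is $\preceq$ the experiment of observing $Y$.*

*(ii) For every distribution of $\Theta$, and every side variable $S$ such that $(\Theta,S)$ is independent of the noise and of the $Z'_j$,*

$$I(\Theta;h_t\mid S)\le I(\Theta;Y\mid S). \tag{5}$$

No moment condition is needed, and the parts of $\Theta$ may depend on each other arbitrarily. Conditioning on the words returns us to the setting of ACSI.

**Corollary 1 (Sharp multi-step forgetting).** *Let every $F_u^c$ be $\rho$-Lipschitz for some $\rho>0$, and let $\xi$ lie in a set of diameter $D$. Let $t\ge s+mK$ and $w=w_{s+1:t}$, and let $(X,\xi,w)$ be independent of the noise. With $v_0=\sigma_0^2+\sigma^2\sum_{l=1}^m\rho^{-2l}$,*

$$\begin{aligned}
I(X;h_t\mid w)&\le I(\xi;\xi+\sqrt{v_0}Z\mid w)\le\frac d2\log\Big(1+\frac{D^2}{2dv_0}\Big)\\
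&\le\frac{1}{2(1+\rho^2+\dots+\rho^{2m-2})}\cdot\frac{\rho^{2m}D^2}{2\sigma^2}.
\end{aligned} \tag{6}$$

Even the last expression is at most half of Equation (1), and the one before it grows only logarithmically in $D/\sigma$. At $\rho=1$ the information is at most $D^2/(4m\sigma^2)$, whereas the right side of Equation (1) does not decay. This case matters because ACSI reports that the largest singular value of its block maps stays near one (Anonymous, 2027, Appendix F).

**Redundancy without shared words.** The quantity ACSI seeks to reduce is $I(h_t;H_t\mid C_t)$, where $H_t=w_{1:t}$ is the history and $C_t$ is its causal state. Equation (5) applies to it directly.

**Corollary 2 (Redundancy).** *Let $h_0$ be fixed and let Assumption 1 hold for all words with $K=1$, $\rho_j=\rho$ and $e_j=e$. Then*

$$I(h_t;H_t\mid C_t)\le I(Y;H_t\mid C_t)\le\sum_{a=0}^{t-1}\frac{\mathbb E\big\|e(w_{t-a})-\mathbb E[e(w_{t-a})\mid C_t]\big\|^2}{2\sigma^2\sum_{l=0}^{a}\rho^{-2l}}.$$

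Each word is charged only for the part of its embedding that the causal state leaves undetermined. The sum is bounded in $t$ when $\rho<1$ and is $O(\log t)$ when $\rho=1$.

**The reach of the comparison.** For two inputs, Theorem 1(i) is a bound on the testing curve of the kind that shifted interpolation provides. Knowing such a bound for every pair does not give the theorem.

**Proposition 1 (Pairs lose a factor of two).** *There are experiments on $N$ inputs and numbers $r_N\to\infty$ with the following properties. At every test level, each pair of inputs is at least as hard to distinguish as $\mathcal N(0,1)$ from $\mathcal N(r_N,1)$. Under the uniform prior, the mutual information is at least $(1-o(1))r_N^2/2$, while that of the standard Gaussian experiment on a regular simplex of edge $r_N$ is at most $r_N^2/4$.*

The restriction to submodular measures is also necessary.

**Proposition 2 (Scores are the largest class).** *Let $\Psi$ be continuous and homogeneous. Suppose that every rescaling of $\Psi$ satisfies the comparison of Theorem 1(i) whenever $m=K=1$, $\rho_1=\sigma=1$, $\sigma_0=0$ and the word is shared. Then $\Psi$ is submodular.*

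## 3 Recurrences that Meet the Bound

We first attain Theorem 1 with linear recurrences, and then ask how much of it remains attainable when the state is bounded.

**The delay line.** A delay line writes the current word into a fresh slot and moves every older slot one place along.

**Proposition 3 (Attainment).** *Fix $\rho_j=\rho>0$, and let $\xi$ and $e_j=e$ take values in $\mathbb R^p$.*

*(i) For $K=1$, the recurrence on $(\mathbb R^p)^{m+1}$ given by*
$$f\big((x_0,\dots,x_m),w\big)=\big(e(w),\rho x_0,\dots,\rho x_{m-1}\big),$$
*with $\xi$ placed in slot $0$, satisfies Assumption 1 and gives equality in both parts of Theorem 1 for all inputs and distributions. With shared words, $f(h,w)=\rho h$ does so on $\mathbb R^p$.*

*(ii) For $K\ge2$ and $X=\xi$, linear recurrences on $(\mathbb R^p)^K$ with $\rho$-Lipschitz block maps approach equality in the first bound of Equation (6), for every distribution of $\xi$.*

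**Bounded states.** When $\rho>1$ the variance $v_0$ stays finite as $m\to\infty$, so the bound leaves room for lasting memory. A linear recurrence uses that room by growing without limit, which a bounded encoder cannot do.

Fix $B,\sigma,\rho>0$. Let $\mathcal I(d,n)$ be the supremum of $I(\mu_s;h_{s+n})$ over all fixed word sequences, all distributions of $\mu_s$ in the ball of radius $B\sqrt d$ about the origin, and all $f$ that take values in this ball and are $\rho$-Lipschitz in the state. Put

$$R_\rho=\frac12\log\Big(1+(1-\rho^{-2})_+\frac{B^2}{\sigma^2}\Big).$$

**Theorem 2 (Memory of a bounded encoder).** *(i) For all $d,n\ge1$,*
$$\frac{\mathcal I(d,n)}{d}\le\frac12\log\Big(1+\frac{B^2}{\sigma^2\sum_{l=0}^n\rho^{-2l}}\Big),$$
*and the right side tends to $R_\rho$ as $n\to\infty$.*

*(ii) If $\rho>1$ and $0<R<R_\rho-\log(1+1/\rho)$, there is $c>0$ such that $\mathcal I(d,n)\ge dR$ for all large $d$ and all $n\le e^{cd}$.*

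Keeping $R>0$ nats per dimension over horizons that tend to infinity therefore requires $1-\rho^{-2}\ge\sigma^2(e^{2R}-1)/B^2$. The encoder of part (ii) contracts by $1/\rho$ around each word of an error-correcting code and uses its gain in the gaps between them.

## 4 Conclusion and Limitations

At a given gain and noise level, no nonlinearity retains more information about its input than a linear delay line. This identifies the worst case in the ACSI forgetting theorem for every input distribution, and extends that theorem to non-contracting maps and to histories that read different words.

**Limitations.** The noise is Gaussian, and the gain is a supremum, so the median residual measured by the ACSI controller does not certify it. The comparison concerns the whole input, and we do not claim $I(X;h_t)\le I(X;Y)$ for every feature $X$ of it. The recurrences of Proposition 3 are unbounded, and the delay line needs one slot per step. Narrow or bounded encoders may forget faster, and a bounded encoder of fixed dimension eventually forgets its start whatever its gain. We have not closed the gap of $\log(1+1/\rho)$ in Theorem 2.

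## A Related Work

**Two inputs over many steps.** Spreading a displacement over many noise injections is the idea behind coupling proofs of Harnack inequalities (Arnaudon et al., 2006) and privacy amplification by iteration (Feldman et al., 2018). It yields sharp Rényi bounds (Altschuler & Chewi, 2024), exact testing curves (Bok et al., 2024) and extensions beyond non-negative curvature (Pedrotti, 2026). Our induction takes its shift from this line, and Lemma 1(ii) is the analogue of the composition rule of Dong et al. (2022). For shared words and isotropic Gaussian $\xi$, Equation (5) also follows from the two-input bound through the inequality of Efroimovich (1979). What differs here is that a single auxiliary observation shifts all inputs at once, which gives the exact bound for every distribution.

**Many inputs over one step.** Aishwarya & Li (2024) prove that a contraction of the input cannot increase the output entropy of a Gaussian channel. This is Equation (5) for one step, a shared word and $\sigma_0=0$. Our Lemma 2 is a version for scores, proved by the Gaussian interpolation of Slepian (1962) and Kahane (1986). A one-step comparison cannot simply be iterated, since the input of the next step contains noise as well as signal. The auxiliary observation removes this obstacle, and to our knowledge the resulting multi-step comparison is new.

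**Memory and dissipation in noisy dynamics.** Ganguli et al. (2008) bound the Fisher memory of a linear network by that of a delay line with the same amplification, and the variances of Equation (3) have the form found there. Theorem 1 shows that the delay line is extremal among nonlinear recurrences and for all scores. Liang et al. (2024) obtain decay rates for mutual information along Langevin dynamics that match the Ornstein–Uhlenbeck process in order, while Equation (5) compares the values themselves. Maass & Sontag (1999) and Polyanskiy & Wu (2016) prove forgetting from amplitude or power constraints with no bound on the gain, and those results complement ours.

## B Proofs

We establish the properties of the order $\preceq$, prove the comparison, and then treat its consequences and the constructions.

### B.1 Smoothing and composition of scores (Lemma 1)

Let $\Psi$ be continuous and homogeneous, and let $\kappa_\delta$ be a smooth probability density supported in $[-\delta,\delta]^N$. Define

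$$\Psi_\delta(a)=\int\Psi(a_1e^{y_1},\dots,a_Ne^{y_N})\,\kappa_\delta(y)\,dy,\qquad \psi(z)=\Psi_\delta(e^{z_1},\dots,e^{z_N}).$$

The function $\Psi_\delta$ is an average of rescalings of $\Psi$, so it is homogeneous, and it is a score if $\Psi$ is. Uniform continuity on compact sets gives $|\Psi_\delta(a)-\Psi(a)|\le o(1)\sum_ia_i$ as $\delta\to0$. Hence $\Psi_\delta[P]\to\Psi[P]$ for every experiment.

The function $\psi$ is a convolution with a smooth kernel of compact support. It is therefore smooth, and each of its derivatives is bounded by a constant times $\sum_ie^{z_i}$. With $a_i=e^{z_i}$, put

$$L_{il}(z)=\partial_i\partial_l\psi(z)-\mathbf 1[i=l]\,\partial_i\psi(z)=a_ia_l\,\partial_i\partial_l\Psi_\delta(a).$$

Homogeneity gives $\sum_l\partial_l\psi=\psi$, and differentiating shows that the symmetric matrix $L$ has zero row sums. For any vectors $x_1,\dots,x_N$ it follows that

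$$\sum_{i,l}L_{il}\langle x_i,x_l\rangle=-\frac12\sum_{i\ne l}L_{il}\|x_i-x_l\|^2. \tag{7}$$

Finally, $\Psi_\delta$ is submodular if and only if $L_{il}\le0$ everywhere for all $i\ne l$.

**Lemma 1 (Marginals and adaptive composition).** *Let $J$ be an experiment with densities $g_i(r)\,p_i^r(y)$, where $g=(g_i)$ and each $P^r=(p_i^r)$ are experiments.*

*(i) The experiment of observing $y$ alone is $\preceq J$.*

*(ii) If $P^r\preceq Q$ for every $r$, then $J\preceq g\otimes Q$, the experiment with densities $g_i(r)q_i(y)$.*

*Proof.* (i) Scores are convex, a fact that goes back to Choquet (1954). Indeed, Equation (7) with scalar $x_i$ shows that $L$ is positive semidefinite. Thus $\Psi_\delta$ is convex, and so is its limit $\Psi$. Jensen's inequality and homogeneity give, for almost every $y$,

$$\Psi\Big(\big(\textstyle\int g_i(r)p_i^r(y)\,dr\big)_i\Big)\le\int\Psi\big((g_i(r)p_i^r(y))_i\big)\,dr .$$

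Integrate over $y$.

(ii) For fixed $r$, the rescaling of $\Psi$ by $(g_i(r))_i$ is a score. Therefore

$$\int\Psi\big((g_i(r)p_i^r(y))_i\big)\,dy\le\int\Psi\big((g_i(r)q_i(y))_i\big)\,dy.$$

Integrate over $r$. □

### B.2 Comparison of Gaussian experiments (Lemma 2)

Write $G(x_i)$ for the experiment whose $i$-th member is $\mathcal N(x_i,I)$. Independent observations concatenate their means, so $G(x_i)\otimes G(y_i)=G(x_i,y_i)$. By homogeneity, an invertible affine change of the observation leaves every $\Psi[P]$ unchanged.

**Lemma 2 (Distances order Gaussian experiments).** *If $\|x_i-x_l\|\le\|y_i-y_l\|$ for all $i,l$, then $G(x_i)\preceq G(y_i)$. The two lists may lie in spaces of different dimensions.*

*Proof.* For $\theta\in[0,1]$ and independent $Z,Z'$, let

$$\zeta_i(\theta)=\sqrt{1-\theta}\,\langle x_i,Z\rangle+\sqrt\theta\,\langle y_i,Z'\rangle-\tfrac12\big((1-\theta)\|x_i\|^2+\theta\|y_i\|^2\big).$$

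The variable $e^{\zeta_i(0)}$ is the likelihood ratio of $\mathcal N(x_i,I)$ to $\mathcal N(0,I)$ evaluated at $Z$. Homogeneity therefore gives $\Psi_\delta[G(x_i)]=\mathbb E\psi(\zeta(0))$, and likewise $\Psi_\delta[G(y_i)]=\mathbb E\psi(\zeta(1))$.

The growth bounds on $\psi$ justify differentiation under the expectation and Gaussian integration by parts. The random terms of $\zeta$ contribute the second derivatives of $\psi$, and the deterministic term contributes the diagonal correction in $L$. For $0<\theta<1$ this gives

$$\begin{aligned}
\frac{d}{d\theta}\mathbb E\psi(\zeta(\theta))&=\frac12\sum_{i,l}\mathbb EL_{il}(\zeta(\theta))\,\big(\langle y_i,y_l\rangle-\langle x_i,x_l\rangle\big)\\
&=-\frac14\sum_{i\ne l}\mathbb EL_{il}(\zeta(\theta))\,\big(\|y_i-y_l\|^2-\|x_i-x_l\|^2\big),
\end{aligned} \tag{8}$$

where the second line uses Equation (7). For a score, the right side is nonnegative. Integrate over $\theta$ and let $\delta\to0$. □

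### B.3 Delay-line comparison (Theorem 1)

*Proof of (i).* Let the inputs be $(\xi_i,u_{i,1},\dots,u_{i,m})$ for $i\le N$.

*Step 1 (one injection per block).* Reveal the noise at all steps strictly inside the blocks. Its distribution does not depend on $i$, and adjoining an independent observation with that property changes no score. By Lemma 1, it suffices to prove the claim for each fixed value of this noise. The states $b_j=h_{s+jK}$ then satisfy

$$b_0=\xi+\sigma_0Z_0,\qquad b_j=F_j(b_{j-1},u_j)+\sigma_jZ_j,\qquad\sigma_1=\dots=\sigma_m=\sigma.$$

Each $F_j$ is a block map whose last offset is zero, so it obeys Equation (2). The last injection gives $b_m$ a density that is jointly measurable in all the variables on which we condition.

Write $E_{i,j}=\big(e_l(u_{i,l})/\sqrt{v_l}\big)_{j\le l\le m}$, with $E_{i,m+1}$ empty. We prove the following two statements by downward induction, each for *all* lists $x_1,\dots,x_N$ in $\mathbb R^d$. In both, input $i$ reads its own remaining blocks.

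- $(\mathrm A_j)$, for $1\le j\le m$. If input $i$ starts at $b_{j-1}=x_i$, then observing $b_m$ is $\preceq G(\rho_jx_i/\sqrt{v_j},\,E_{i,j})$.
- $(\mathrm B_j)$, for $0\le j\le m$. If input $i$ starts at $b_j=x_i+\sigma_jZ_j$, then observing $b_m$ is $\preceq G(x_i/\sqrt{v_j},\,E_{i,j+1})$.

Statement $(\mathrm B_m)$ holds because $v_m=\sigma^2$. Statement $(\mathrm B_0)$ with $x_i=\xi_i$ is the claim, since its right side is $Y$ with each part divided by its standard deviation.

*Step 2 (passing a map, $\mathrm B_j\Rightarrow\mathrm A_j$).* Applying $(\mathrm B_j)$ to the points $F_j(x_i,u_{i,j})$ gives the bound

$$G\big(F_j(x_i,u_{i,j})/\sqrt{v_j},\,E_{i,j+1}\big).$$

By Equation (2), the pairwise distances of these means are at most those of $(\rho_jx_i/\sqrt{v_j},E_{i,j})$. Lemma 2 gives $(\mathrm A_j)$.

*Step 3 (passing an injection, $\mathrm A_{j+1}\Rightarrow\mathrm B_j$).* Put $\tau^2=v_{j+1}/\rho_{j+1}^2$, so that $v_j=\sigma_j^2+\tau^2$. If $\sigma_j=0$, the two statements coincide. Otherwise let $\lambda=\tau^2/v_j$, and under input $i$ reveal

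$$T=(1-\lambda)x_i+\sigma_jZ_j,\qquad\text{so that}\qquad b_j=T+\lambda x_i .$$

Given $T=r$, input $i$ starts from the deterministic point $r+\lambda x_i$, and the later noise keeps its distribution. By $(\mathrm A_{j+1})$ and translation invariance, observing $b_m$ given $T=r$ is $\preceq G(\lambda x_i/\tau,E_{i,j+1})$, which does not depend on $r$. Both parts of Lemma 1 now show that observing $b_m$ alone is

$$\preceq G\Big(\frac{(1-\lambda)x_i}{\sigma_j},\ \frac{\lambda x_i}{\tau},\ E_{i,j+1}\Big).$$

Since

$$\frac{(1-\lambda)^2}{\sigma_j^2}+\frac{\lambda^2}{\tau^2}=\frac{\sigma_j^2+\tau^2}{v_j^2}=\frac1{v_j},$$

these means have the same pairwise distances as $(x_i/\sqrt{v_j},E_{i,j+1})$. Lemma 2 gives $(\mathrm B_j)$. □

*Proof of (ii).* For an input distribution $\pi$, write $I_h(\pi)=I(\Theta;h_t)$ and $I_Y(\pi)=I(\Theta;Y)$. If $\pi$ has finite support, part (i) with the entropy score gives $I_h(\pi)\le I_Y(\pi)$.

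For general $\pi$, let $\pi_n$ be the empirical distribution of $n$ independent samples from $\pi$. Almost surely $\pi_n\to\pi$ weakly. For each value of the noise, $h_t$ is continuous in $\Theta$ by Equation (2), so the joint laws of $(\Theta,h_t)$ converge weakly as well. Mutual information is weakly lower semicontinuous, and Fatou's lemma gives

$$I_h(\pi)\le\liminf_n\mathbb E\,I_h(\pi_n)\le\liminf_n\mathbb E\,I_Y(\pi_n).$$

Let $V$ be the sample, and draw $\Theta$ from $\pi_n$ given $V$. Then $\Theta\sim\pi$ and $V\to\Theta\to Y$ is a Markov chain, so

$$\mathbb E\,I_Y(\pi_n)=I(\Theta;Y\mid V)\le I(\Theta,V;Y)=I_Y(\pi).$$

Thus $I_h(\pi)\le I_Y(\pi)$ for every $\pi$. Apply this to the conditional distribution of $\Theta$ given $S$, and average over $S$. □

### B.4 Forgetting and redundancy (Corollaries 1 and 2)

We use the classical Gaussian channel bound. For $U\in\mathbb R^p$ with $V_U=\mathbb E\|U-\mathbb EU\|^2$,

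$$I(U;U+\sqrt vZ)\le\frac p2\log\Big(1+\frac{V_U}{pv}\Big)\le\frac{V_U}{2v}. \tag{9}$$

*Proof of Corollary 1.* Given $w$, the variables $X\to\xi\to h_{s+mK}\to h_t$ form a Markov chain. Data processing and Theorem 1, with each $\mathcal U_j$ a singleton, give the first inequality. For a conditionally independent copy $\xi'$, the conditional variance of $\xi$ is $\frac12\mathbb E[\|\xi-\xi'\|^2\mid w]\le D^2/2$, so Equation (9) gives the second. The third follows from $\log(1+x)\le x$ and $v_0\ge\sigma^2\rho^{-2m}\sum_{l=0}^{m-1}\rho^{2l}$. □

*Proof of Corollary 2.* Apply Equation (5) with $s=0$, $m=t$, constant $\xi$ and $S=C_t$. Equation (3) gives $v_{t-a}=\sigma^2\sum_{l=0}^a\rho^{-2l}$. Given $C_t$, apply Equation (9) with $v=1$ to $U=(e(w_k)/\sqrt{v_k})_{k\le t}$, and average. □

### B.5 The reach of the comparison (Propositions 1 and 2)

*Proof of Proposition 1.* For large $N$, put $\beta=1/\log N$ and $q=\beta/(N-1)$. Let input $i$ produce the symbol $i$ with probability $1-\beta$, and each of the other $N-1$ symbols with probability $q$. By the Neyman–Pearson lemma, the optimal power against level for any pair is the polygon through

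$$(0,0),\qquad(q,1-\beta),\qquad(\beta,1-q),\qquad(1,1).$$

Let $\Phi$ be the standard normal distribution function, and put $r_N=\Phi^{-1}(1-\beta)+\Phi^{-1}(1-q)$. The Gaussian power curve $\alpha\mapsto\Phi(\Phi^{-1}(\alpha)+r_N)$ is concave and passes through these four points, so it lies above the polygon.

The Gaussian tail estimate gives $r_N^2=(2+o(1))\log N$. By Fano's inequality the mutual information is at least $(1-\beta)\log N-\log2=(1-o(1))r_N^2/2$. A distribution on the vertices of a simplex of edge $r_N$ has variance at most $r_N^2/2$, so Equation (9) bounds its Gaussian information by $r_N^2/4$. □

*Proof of Proposition 2.* Kirszbraun's theorem (1934) states that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

Let $y_1,\dots,y_N\in\mathbb R^N$ be orthogonal vectors of length $\eta$. Put $x_2=(y_1+y_2)/\sqrt2$ and $x_i=y_i$ for $i\ne2$. The squared distance between points $1$ and $2$ decreases by $\sqrt2\,\eta^2$, and all other distances are unchanged. Hence $y_i\mapsto x_i$ extends to a $1$-Lipschitz update.

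By hypothesis, every rescaling of $\Psi$ is at least as large on $G(y_i)$ as on $G(x_i)$. Averaging gives the same for the rescaling of $\Psi_\delta$ by $(e^{z_i})_i$, for any $z\in\mathbb R^N$. Equation (8) was derived without submodularity, so it yields

$$\int_0^1\mathbb E\,L_{12}\big(z+\zeta(\theta)\big)\,d\theta\le0 .$$

As $\eta\to0$ we have $\zeta(\theta)\to0$, and dominated convergence gives $L_{12}(z)\le0$. The same argument applies to every pair of indices. Thus $\Psi_\delta$ is submodular, and so is its limit $\Psi$. □

### B.6 Attainment (Proposition 3)

*Proof.* (i) Equation (2) holds because the slots are orthogonal. After $m$ steps, slot $a<m$ holds $\rho^ae(u_{m-a})$ plus Gaussian noise of variance

$$\sigma^2\sum_{l=0}^a\rho^{2l}=\rho^{2a}v_{m-a}.$$

Slot $m$ holds $\rho^m\xi$ plus Gaussian noise of variance

$$\rho^{2m}\sigma_0^2+\sigma^2\sum_{l=0}^{m-1}\rho^{2l}=\rho^{2m}v_0.$$

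Different slots contain disjoint sets of noise coordinates. Dividing slot $a$ by $\rho^a$ and reversing the order of the slots therefore produces $Y$. With shared words, the computation for slot $m$ applies unchanged to $f(h,w)=\rho h$.

(ii) Let $f(h,w)=Ah$, where $A$ moves slot $l$ to slot $l+1$ modulo $K$. It multiplies by $\Lambda$ when $l=0$, by $\rho/\Lambda$ when $l=K-1$, and by $1$ otherwise. Then $A^K=\rho I$, so every block map is $\rho$-Lipschitz for all offsets.

Place $\xi$ in slot $0$. Over one block, that slot is multiplied by $\rho$ and receives fresh noise of variance $\sigma^2(1+(K-1)\rho^2/\Lambda^2)$. Thus $h_{s+mK}$ determines an observation $\xi+\sqrt{v(\Lambda)}Z$, where $v(\Lambda)\to v_0$ as $\Lambda\to\infty$. Lower semicontinuity of mutual information gives the claim. □

### B.7 Memory of a bounded encoder (Theorem 2)

*Proof of (i).* Apply Theorem 1 with $K=1$, $m=n$, $\xi=\mu_s$ and $\sigma_0=\sigma$, so that $v_0=\sigma^2\sum_{l=0}^n\rho^{-2l}$. Then use Equation (9) with variance at most $dB^2$. □

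*Proof of (ii).* *Step 1 (the code).* Put

$$v=\frac{\sigma^2}{1-\rho^{-2}},\qquad \nu=(1+1/\rho)^2v,\qquad P=B^2-v/\rho^2 .$$

Then

$$1+\frac P\nu=\frac{(1+2/\rho)v+B^2}{(1+1/\rho)^2v}\ge\frac{1+B^2/v}{(1+1/\rho)^2}>e^{2R}.$$

We can therefore choose $0<P'<P$ and $R<R'<\frac12\log(1+P'/\nu)$.

The Gaussian coding theorem with exponentially small maximal error (Shannon, 1959) gives $c_1>0$ with the following property. For all large $d$ there are distinct points $x_1,\dots,x_M$, with $M\ge e^{dR'}$ and $\|x_i\|^2\le dP'$, whose closed Voronoi cells $V_i$ satisfy

$$\Pr(x_i+\sqrt\nu Z\notin V_i)\le e^{-c_1d}\quad\text{for every }i.$$

Each $V_i$ is convex and contains $x_i$, so the same bound holds for every smaller noise variance.

*Step 2 (the map).* We use the change of variables between monotone and Lipschitz maps due to Minty (1962). Let $D_i=\{x_i+z:\ x_i+(1+1/\rho)z\in V_i\}$, and on $D_i$ define

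$$f_0(x_i+z)=x_i+z/\rho .$$

In terms of $y=x_i+(1+1/\rho)z\in V_i$, the argument and the value are

$$h=\frac{x_i+\rho y}{\rho+1},\qquad f_0(h)=\frac{\rho x_i+y}{\rho+1}.$$

Take two such points, from any two cells, and write $\Delta$ for differences. Adding the two nearest-neighbour inequalities gives $\langle\Delta x,\Delta y\rangle\ge0$. If $\Delta h=0$, then $\Delta y=-\Delta x/\rho$, which forces $\Delta x=0$. So the sets $D_i$ are disjoint and $f_0$ is well defined. Moreover,

$$(\rho+1)^2\big(\rho^2\|\Delta h\|^2-\|\Delta f_0\|^2\big)=(\rho^4-1)\|\Delta y\|^2+2\rho(\rho^2-1)\langle\Delta x,\Delta y\rangle\ge0 .$$

Hence $f_0$ is $\rho$-Lipschitz. Extend it to $\mathbb R^d$ by Kirszbraun's theorem, and compose it with the projection onto the ball of radius $B\sqrt d$. The result is an admissible $f$ that ignores the word.

*Step 3 (the trajectory).* Let $\mu_s=x_X$ with $X$ uniform on $\{1,\dots,M\}$. Define $z_0=\varepsilon_s$ and $z_k=z_{k-1}/\rho+\varepsilon_{s+k}$. Each $z_k$ is a centred isotropic Gaussian vector of variance at most $v$ per coordinate. Consider the conditions

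$$x_X+z_k\in D_X,\qquad \|x_X+z_k/\rho\|\le B\sqrt d .$$

If they hold for all $0\le k\le n$, induction gives $h_{s+k}=x_X+z_k$ for all these $k$. Then $h_{s+n}\in D_X$, which identifies $X$.

By Step 1, the first condition fails at a given $k$ with probability at most $e^{-c_1d}$. For the second, $\mathbb E\|x_i+z_k/\rho\|^2\le d(P'+v/\rho^2)$ and $P'+v/\rho^2<B^2$. Gaussian concentration of the norm therefore bounds its failure probability by $e^{-c_2d}$, with $c_2>0$ independent of $i$, $k$ and $d$.

Take $c=\frac12\min(c_1,c_2)$. A union bound shows that $X$ is recovered from $h_{s+n}$ with error probability $o(1)$, uniformly over $n\le e^{cd}$. Fano's inequality then gives

$$I(\mu_s;h_{s+n})\ge(1-o(1))\,dR'-\log2\ge dR$$

for all large $d$. □
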